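# On the Order of the Two Kullback-Leibler Divergences When Several Markers Are Raised at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a concave receiver operating characteristic (*ROC*) curve is TPP- or TNP-asymmetric, its shape tells which of the two Kullback-Leibler divergences between signal and noise is larger. We ask which is larger when the signal raises several markers, with independent symmetric noises, by random and arbitrarily dependent amounts. For noise density proportional to $\exp(-|y|^p)$, the divergence of signal from noise is always at least the reverse divergence if and only if $p\ge2$. The ordering holds, with an explicit gap, for all positive symmetric log-concave densities whose score is convex on $[0,\infty)$, under an integrability condition. With Laplace noise, two markers with TPP-asymmetric *ROC* curves can combine into a TNP-asymmetric one.

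Key words and phrases: Asymmetry, exponential power distribution, Kullback-Leibler divergence, location mixture, Rosenblatt transformation, *ROC*.

**1. Introduction.** A diagnostic decision often rests on several markers, and a disease need not move them by the same amounts in every subject. Let the *noise* $Y=(Y_1,\dots,Y_n)$ have independent coordinates, where $Y_i$ has an even, positive, continuous probability density function (pdf) $e^{-v_i}$. Let the *signal* be $X=Y+\Theta$, where the random shift $\Theta$ is independent of $Y$. The coordinates of $\Theta$ may depend on each other in any way. With $W(x)=\sum_i v_i(x_i)$, the noise and signal pdfs are
$$f_2(x)=e^{-W(x)},\qquad f_1(x)=Ef_2(x-\Theta).$$

The best indicator variable is the likelihood ratio $L=f_1/f_2$. Its *ROC* curve $R$ plots the true positive proportion (TPP) against one minus the true negative proportion (TNP), with ties broken at random. The curve is concave, continuous and strictly increasing from $(0,0)$ to $(1,1)$. Its reflection about the negative diagonal is $R^*(t)=1-R^{-1}(1-t)$, which is the *ROC* curve with signal and noise interchanged. The two curves meet at the point $t^*$ where $t^*+R(t^*)=1$.

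Following [2], but allowing the curves to touch, we call $R$ *TPP-asymmetric* if $R\ge R^*$ on $[0,t^*]$ and $R\ne R^*$. Reversing the inequality defines *TNP-asymmetry*. If $R=R^*$, the curve is *symmetric*.

The Kullback-Leibler divergence (KLD) is $I(f_1|f_2)=\int f_1\ln(f_1/f_2)$. It is shown in [2], under two side conditions, that TPP-asymmetry gives
$$I(f_1|f_2)\ge I(f_2|f_1),\tag{1}$$
and that TNP-asymmetry gives the opposite order. We ask which noise distributions force (1) for every $n$ and every nonnegative $\Theta$. Theorem 5 gives a class of noises that do, and Theorem 6 a class that do not. Together they settle the question for the exponential power family.

We also use the mutual information between shift and signal, $M=E\ln\{f_2(Y)/f_1(X)\}$. It is zero if and only if $\Theta$ is constant.

**2. Examples and motivation.** If $\Theta=\theta$ is constant, the map $x\mapsto\theta-x$ interchanges $f_1$ and $f_2$. The *ROC* curve is then symmetric and the KLDs are equal (see [1]). In our model, therefore, any asymmetry comes from variation in the shift.

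The asymmetric curves discussed in [5] are of the TPP type, and for one marker this is to be expected. With symmetric log-concave noise, every nonconstant $\Theta\ge0$ gives a TPP-asymmetric curve (Lemma 2). Since KLDs add over independent markers, (1) follows for such noises whenever the $\Theta_i\ge0$ are independent. Table 1 shows that dependence separates noises which behave alike for one marker.

Table 1: Nonconstant shifts $\Theta\ge0$, with the same noise pdf for each marker

| noise pdf proportional to | one marker | several markers, dependent shifts |
|---|---|---|
| $\exp(-\lvert y\rvert^p)$, $p\ge2$ | TPP-asymmetric | (1) always holds, strictly |
| $\exp(-\alpha\cosh y)$, $\alpha>0$ | TPP-asymmetric | (1) always holds, strictly |
| $\exp(-\lvert y\rvert^p)$, $1<p<2$ | TPP-asymmetric | (1) can fail |
| logistic | TPP-asymmetric | (1) can fail |
| Laplace | TPP-asymmetric | *ROC* can be TNP-asymmetric |

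The closest earlier result concerns normal noise. It is proved in [3] that $\phi(\lambda)=\lambda^{-1}\ln Ee^{\lambda\xi(Y)}$ is convex when $Y$ is standard normal and $\xi$ is convex with all exponential moments. For bounded $\Theta$ one may take $\xi=\ln L$. Then $\phi(0)=-I(f_2|f_1)$, $\phi(1)=0$ and $\phi'(1)=I(f_1|f_2)$, so the normal case of (1) is a consequence of [3]. That argument is unavailable for $p>2$, where $\ln L$ is not convex even for a nonzero constant shift.

For any symmetric noise, [9] orders the Rényi divergences when a fixed shift is either present or absent. By additivity this covers independent on-off shifts, but not dependent ones. In the language of differential privacy, [7] shows that TPP-asymmetry can be lost under independent repetition, although the KLD order cannot change there. Binormal and bi-gamma curves are treated in [6].

Our class of noises is the log-concave part of a class introduced in [4] for correlation inequalities in ferromagnets. We pass from one marker to several by the transformation of [10], used coordinate by coordinate as in [12]. The new step is the one-dimensional inequality in Lemmas 3 and 4.

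**3. Main results.** For $\gamma>0$, put $H_1(\gamma)=\int(f_1-\gamma f_2)_+$ and $H_2(\gamma)=\int(f_2-\gamma f_1)_+$. The first lemma gives the theorem of [2] in the form we need, without its side conditions.

**Lemma 1.** (i) $R\ge R^*$ on $[0,t^*]$ if and only if $H_1\ge H_2$ on $[1,\infty)$. (ii) In that case (1) holds.

**Proof.** (i) For a point $A=(t,b)$, let $A^*=(1-b,1-t)$ and $\ell_\gamma(A)=b-\gamma t$. By the Neyman-Pearson lemma, $H_1(\gamma)$ and $H_2(\gamma)$ are the maxima of $\ell_\gamma$ on the graphs of $R$ and $R^*$. Also
$$\ell_\gamma(A^*)-\ell_\gamma(A)=(\gamma-1)(t+b-1).\tag{2}$$
Let $A=(t,R^*(t))$, so that $A^*$ is on the graph of $R$. Suppose $R\ge R^*$ on $[0,t^*]$ and $\gamma\ge1$. Then $\ell_\gamma(A)\le H_1(\gamma)$, directly if $t\le t^*$ and by (2) if $t>t^*$.

Conversely, suppose $R^*(t)>R(t)$ for some $t\in(0,t^*)$, and let $\gamma$ be the slope of a supporting line of $R$ at $t$. Then $\ell_\gamma(A)>H_1(\gamma)\ge\ell_\gamma(A^*)$. Hence $H_2(\gamma)>H_1(\gamma)$, and (2) forces $\gamma>1$.

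(ii) We use the known representation (see [11])
$$I(f_1|f_2)=\int_1^\infty\{\gamma^{-1}H_1(\gamma)+\gamma^{-2}H_2(\gamma)\}\,d\gamma .$$
Interchanging $H_1$ and $H_2$ gives $I(f_2|f_1)$ and does not increase the integrand. $\square$

In Lemmas 2–4 we take $n=1$. The noise has a log-concave pdf $f=e^{-v}$ and cumulative distribution function (cdf) $F$. The signal has pdf $g$ and cdf $G$. Define
$$T=F^{-1}\circ G,\qquad D(x)=x-T(x),\qquad Z=T(X).$$
Then $Z$ has pdf $f$, and $T'(x)=g(x)/f(T(x))$. Since $G(x)=EF(x-\Theta)$, any closed interval containing the values of $\Theta$ also contains those of $D$. Part (i) below is the dispersive property of log-concave distributions [8].

**Lemma 2.** (i) $0<T'\le1$, so $D$ is nondecreasing. (ii) If $\Theta\ge0$ is not constant, then $R$ is TPP-asymmetric.

**Proof.** (i) The function $J=f\circ F^{-1}$ is concave, because $J'=-v'\circ F^{-1}$ almost everywhere. By Jensen's inequality, $g(x)=EJ(F(x-\Theta))\le J(G(x))=f(T(x))$.

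(ii) Here $L$ is nondecreasing, so $R(F(-x))=F(-T(x))$. Hence
$$d(t)=F^{-1}(R(t))-F^{-1}(t)=D(-F^{-1}(t))$$
is nonincreasing. For $0<t\le t^*$, put $s=R^{-1}(1-t)\ge t^*$. By the symmetry of $f$,
$$F^{-1}(R^*(t))-F^{-1}(t)=d(s)\le d(t),$$
that is, $R^*(t)\le R(t)$. If equality always holds, letting $t\to0$ shows that $D$ is a constant $c$. Then $X$ is distributed as $Y+c$. The characteristic function of $\Theta-c$ therefore equals 1 near 0, and $\Theta=c$. $\square$

**Definition 1.** A pdf $f=e^{-v}$ is *light* if $v$ is even, convex and continuously differentiable on $\mathbb R$, the score $v'$ is convex on $[0,\infty)$, and $Ev(Y+t)<\infty$ for all $t$. A scalar shift $\Theta$ is *admissible* for a light pdf if at least one of the following holds:

(A) $\Theta\ge0$ almost surely, or $\Theta\le0$ almost surely;

(B) $\Theta$ and $-\Theta$ have the same distribution;

(C) $v$ is quadratic, or $v(y)=\alpha\cosh\lambda y+\text{constant}$ with $\alpha,\lambda>0$. $\square$

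Condition (C) places no restriction on $\Theta$. For a light pdf and $|t|\le K$, both $v(y+t)-v(0)$ and $|v'(y+t)|$ lie between 0 and $v(|y|+K+1)-v(0)$, which is integrable against $f$. This justifies the expectations and the use of Fubini's theorem below.

**Lemma 3.** Let $f$ be light and $\Theta$ admissible. Fix $x$, put $z=T(x)$ and $t=D(x)$, and let
$$\Lambda(x)=E\big[\{v'(Z+t)+v'(Y-t)\}\,1_{X>x}\big].$$
Then $\Lambda(x)\ge2\sqrt{f(z)g(x)}$.

**Proof.** Since $\{X>x\}=\{Z>z\}$ and $\int_s^\infty v'f=f(s)$, we have
$$E[v'(Z)1_{X>x}]=f(z),\qquad E[v'(Y)1_{X>x}]=g(x).\tag{3}$$
So $\Lambda(x)=f(z)+g(x)$ if $t=0$ or $v$ is quadratic, and the claim follows in those cases.

The expression in braces has mean zero, because $Z$, $Y$ and $-Y$ have the same distribution. Hence replacing $(Y,\Theta,x)$ by $(-Y,-\Theta,-x)$ changes the sign of $t$ and leaves $\Lambda(x)$, $f(z)$ and $g(x)$ unchanged. We may thus assume $t>0$. Under (A), this forces $\Theta\ge0$.

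*Cases (A) and (B).* Let $h(s)=v'(s+t/2)-v'(s-t/2)$. The derivative $v''$ exists almost everywhere, is even, and is nondecreasing on $(0,\infty)$. So $h$ is even and nondecreasing in $|s|$. By (3),
$$\Lambda(x)-f(z)-g(x)=E\big[\{h(Z+t/2)-h(Y-t/2)\}1_{X>x}\big].$$
We show that this is nonnegative. Since $h(s)=h(0)+\int_0^\infty1_{|s|>r}\,dh(r)$, it suffices to prove, for $a=t/2-r$, $b=t/2+r$ and every $r>0$, that
$$P(X>x,\ Y\notin[a,b])\le P(Z>z,\ Z\notin[-b,-a]).\tag{4}$$
Note that $-b=a-t$. If $z\ge-a$, the right side equals $P(X>x)$ and (4) holds. If $z<-a$, the right side is at least $P(Z>-a)=F(a)$, so (4) is implied by
$$P(X>x,\ Y<a)+P(X>x,\ Y>b)\le F(a).\tag{5}$$

Under (B), $D$ is odd and nondecreasing, so $t>0$ gives $x>0$. By symmetry,
$$P(X>x,\ Y>b)=P(X<-x,\ Y<-b)\le P(X\le x,\ Y<a),$$
which gives (5).

Under (A), $Y>x$ implies $X>x$. If $x\le a$, then $z\le-b$, and both sides of (4) equal $P(X>x)-F(b)+F(a)$. Now let $x>a$. We have $P(X>x,\ Y\le x)=F(x)-F(x-t)$, and $P(X>x\mid Y=y)$ is nondecreasing in $y$. Therefore
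$$P(X>x\mid Y<a)\le P(X>x\mid Y\le x)=1-\frac{F(x-t)}{F(x)}\le1-\frac{F(a-t)}{F(a)},$$
where the last step uses the log-concavity of $F$. So the first term of (5) is at most $F(a)-F(-b)$. The second is at most $P(Y>b)=F(-b)$, and (5) follows.

*Case (C), with $v(y)=\alpha\cosh\lambda y+\text{constant}$.* By the addition formula for $\sinh$ and (3),
$$\Lambda(x)=\{f(z)+g(x)\}\cosh\lambda t+\delta\sinh\lambda t,\qquad \delta=\lambda^{-1}E[\{v''(Z)-v''(Y)\}1_{X>x}].$$
For any increasing $\psi$ with $E|\psi(Y)|<\infty$,
$$E[\{\psi(Y)-\psi(z)\}1_{Z>z}]\le E\{\psi(Y)-\psi(z)\}_+=E[\{\psi(Z)-\psi(z)\}1_{Z>z}].$$
Apply this to the two increasing functions $v'(y)\pm v''(y)/\lambda=\pm\alpha\lambda e^{\pm\lambda y}$. With (3), we get $|\delta|\le f(z)-g(x)$. Hence
$$\Lambda(x)\ge f(z)e^{-\lambda t}+g(x)e^{\lambda t}\ge2\sqrt{f(z)g(x)}.\qquad\square$$

**Lemma 4.** Let $f$ be light, and let $\Theta$ be bounded and admissible. With $w=-\ln T'(X)\ge0$,
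$$Ev(X)-Ev(Z-\Theta)\ge E(2w+w^3/12).$$

**Proof.** Let $\varphi(t)=v(Z+t)-v(Y-t)$. For each fixed $t$, symmetry gives $E\varphi(t)=0$. Since $X=Z+D(X)$ and $Z-\Theta=Y-D(X)$,
$$v(X)-v(Z-\Theta)=\varphi(D(X))=\varphi(D(-\infty))+\int1_{X>x}\,\varphi'(D(x))D'(x)\,dx .$$
Taking expectations gives $Ev(X)-Ev(Z-\Theta)=\int\Lambda(x)D'(x)\,dx$. Now $D'=1-T'\ge0$ by Lemma 2, and $\Lambda\ge2g/\sqrt{T'}$ by Lemma 3. The integral is therefore at least
$$2\int g\,\frac{1-T'}{\sqrt{T'}}=4E\sinh(w/2)\ge E(2w+w^3/12).\qquad\square$$

We return to $n$ markers. Their noise pdfs need not be the same.

**Theorem 5.** Suppose that every $e^{-v_i}$ is light, and that for each $i$ at least one of the following holds: $\Theta_i$ satisfies (A); the distribution of $\Theta$ is unchanged by reversing the sign of $\Theta_i$ alone; or $v_i$ satisfies (C). Then $I(f_2|f_1)<\infty$ and
$$I(f_1|f_2)\ge I(f_2|f_1)+\frac{M^3}{12n^2}.\tag{6}$$
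If $\Theta$ is not constant, then (1) is strict, and $R$ is neither symmetric nor TNP-asymmetric.

**Proof.** First let $\Theta$ be bounded. Given $X_1,\dots,X_{i-1}$, the noise $Y_i$ has pdf $e^{-v_i}$ and is independent of $\Theta_i$. The conditional distribution of $\Theta_i$ is admissible. Indeed, conditioning preserves a constant sign, and under the second hypothesis, reversing the sign of $\Theta_i$ preserves the joint distribution of $(\Theta_i,X_1,\dots,X_{i-1})$.

Let $T_i$ be the map $T$ for this conditional problem, and put $Z_i=T_i(X_i)$ and $w_i=-\ln T_i'(X_i)$. Conditionally, $Z_i$ has pdf $e^{-v_i}$. Since $Z_1,\dots,Z_{i-1}$ are functions of $X_1,\dots,X_{i-1}$, the vector $Z$ has pdf $f_2$. Summing Lemma 4 over $i$ gives
$$EW(X)-EW(Z-\Theta)\ge\sum_iE(2w_i+w_i^3/12).\tag{7}$$
The left side is finite, so each $Ew_i$ is finite.

Multiplying the conditional pdfs of the $X_i$ gives $\ln f_1(X)=-W(Z)-\sum_iw_i$. As $EW(Z)=EW(Y)$, it follows that $M=\sum_iEw_i$ and $E\ln f_1(X)=-EW(Y)-M$. Thus
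$$I(f_1|f_2)=EW(X)-EW(Y)-M.\tag{8}$$

For the other KLD, Bayes' formula gives, for all $x$ and $z$,
$$\frac{f_1(z)}{f_1(x)}=E\left[\frac{f_2(z-\Theta)}{f_2(x-\Theta)}\,\Big|\,X=x\right].$$
Since $Z$ is a function of $X$, Jensen's inequality yields
$$E\ln f_1(Z)\ge E\ln f_1(X)-EW(Z-\Theta)+EW(Y)=-EW(Z-\Theta)-M .$$
Hence
$$I(f_2|f_1)=-EW(Z)-E\ln f_1(Z)\le EW(Z-\Theta)-EW(Y)+M<\infty.\tag{9}$$
Subtracting (9) from (8), and using (7) and Jensen's inequality,
$$I(f_1|f_2)-I(f_2|f_1)\ge\frac1{12}\sum_iEw_i^3\ge\frac{M^3}{12n^2}.$$

For general $\Theta$, condition on $\Theta\in[-K,K]^n$, an event of probability $c_K\uparrow1$. This preserves the hypotheses, and the resulting signal pdfs satisfy $c_Kf_{1,K}\uparrow f_1$. In particular $I(f_2|f_1)\le I(f_2|f_{1,K})-\ln c_K<\infty$ for large $K$.

Monotone convergence for the positive part of $u\ln u$, and bounded convergence for its negative part, give $I(f_{1,K}|f_2)\to I(f_1|f_2)$. Both $I(f_2|f_1)$ and $M$ are KLDs, hence lower semicontinuous under convergence in total variation. So (6) passes to the limit.

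Finally, $M>0$ when $\Theta$ is not constant. The statement about $R$ follows from Lemma 1 with signal and noise interchanged. $\square$

The next theorem shows that (1) fails when the tails of the noise are heavier than those of the normal distribution with the same variance, in the sense that $\kappa\sigma^2<1$ below.

**Theorem 6.** Let $n=2$, and let both markers have noise pdf $e^{-v}$ with variance $\sigma^2<\infty$. Suppose that $v''(y)$ exists for large $y$ and tends to a limit $\kappa\ge0$ with $\kappa\sigma^2<1$. Let $\Theta=(a+Sb,\ a-Sb)$, where $S=\pm1$ with equal probabilities and $b>0$ satisfies $\kappa^2\sigma^2(\sigma^2+2b^2)<1$. Then $I(f_1|f_2)<I(f_2|f_1)$ for all sufficiently large $a$. In particular, $R$ is then not TPP-asymmetric.

**Proof.** Since $v$ grows at most quadratically, the expectations below are finite. Put $k(y)=v(y+b)-v(y-b)$ and $B(x)=\{k(x_1-a)-k(x_2-a)\}/2$. Then
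$$\ln f_1(x)=-EW(x-\Theta)+\ln\cosh B(x),$$
so $I(f_2|f_1)=EW(Y-\Theta)-EW(Y)-E\ln\cosh B(Y)$. Identity (8) holds by the definition of $M$, and $EW(Y-\Theta)=EW(X)$ by symmetry. Therefore
$$I(f_1|f_2)-I(f_2|f_1)=E\ln\cosh B(Y)-M\le\tfrac12EB(Y)^2-M.\tag{10}$$

The function $k$ is continuous, and $k'(y)\to2b\kappa$ as $|y|\to\infty$. Thus $|B(Y)|\le C(1+|Y_1-Y_2|)$ with $C$ free of $a$, and $B(Y)\to b\kappa(Y_1-Y_2)$ as $a\to\infty$. By dominated convergence, $\frac12EB(Y)^2\to b^2\kappa^2\sigma^2$.

To bound $M$, let $\Delta=X_1-X_2=2bS+Y_1-Y_2$. For any $c$, the conditional entropy of $S$ given $X$ is at most $-E\ln\{e^{cS\Delta}/(2\cosh c\Delta)\}$. Hence
$$M\ge E(cS\Delta-\ln\cosh c\Delta)\ge2cb-c^2(\sigma^2+2b^2).$$
The best $c$ gives $M\ge b^2/(\sigma^2+2b^2)$ for every $a$. This exceeds $b^2\kappa^2\sigma^2$, so (10) is negative for large $a$. The last statement follows from Lemma 1. $\square$

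**Corollary 7.** Let all markers have the same noise pdf $e^{-v}$.

(i) If it is proportional to $\exp(-|y|^p)$, $p>0$, then (1) holds for every $n$ and every $\Theta\ge0$ if and only if $p\ge2$.

(ii) If $v$ is convex, and $v''$ exists and is nonincreasing on $(0,\infty)$, then (1) holds for every $n$ and every $\Theta\ge0$ if and only if the noise is normal.

**Proof.** (i) For $p\ge2$ the pdf is light, and Theorem 5 applies. For $p<2$, Theorem 6 applies with $\kappa=0$, and its shift is positive once $a>b$.

(ii) Here $v''$ decreases to some $\kappa\ge0$, so $v'(y)\ge\kappa y$ for $y>0$. Integration by parts gives $1=E\{Yv'(Y)\}\ge\kappa\sigma^2$, with equality only for normal noise. Theorems 5 and 6 complete the proof. $\square$

**4. A worked example.** For Laplace noise, combining two markers can reverse the shape of the whole *ROC* curve. Let both noises have pdf $\frac12e^{-|y|}$. Suppose the disease raises exactly one marker, chosen at random, by $\theta\ge\ln4$. Each marker used alone has a TPP-asymmetric curve, by Lemma 2. We show that their optimal combination is TNP-asymmetric.

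Put $q=e^{-\theta}\le1/4$. Under the noise distribution, $L=(L_1+L_2)/2$, where the $L_i=\exp(|Y_i|-|Y_i-\theta|)$ are independent and lie in $[q,1/q]$. Their survival function is $Q(l)=\frac12\sqrt{q/l}$ for $q\le l<1/q$. With $m(c)=E\min(L,c)$,
$$H_1(\gamma)=1-m(\gamma),\qquad H_2(\gamma)=1-\gamma\,m(1/\gamma).$$
We use the identity
$$\min(L_1+L_2,2c)=\min(L_1,2c)+\min(L_2,2c)-\int_0^{2c}1\{L_1>l,\ L_2>2c-l\}\,dl .$$
For $q\le c\le1/(2q)$, taking expectations gives
$$m(c)=\sqrt{2qc}-\int_0^cQ(l)Q(2c-l)\,dl=\sqrt{2qc}-q\rho(c),$$
where
$$\rho(c)=\frac\pi8+\tan\frac\omega2-\frac\omega2,\qquad \omega=\arcsin\sqrt{\frac q{2c}}\le\frac\pi4 .$$
The function $\rho$ is positive, decreasing, and at most $\tan(\pi/8)<1/2$. So $m(c)/\sqrt c$ is strictly increasing on this range. Comparing $c=\gamma$ with $c=1/\gamma$ gives $H_1(\gamma)<H_2(\gamma)$ for $1<\gamma\le1/(2q)$.

Next, $H_1$ is convex, $H_1(1/(2q))=q\rho(1/(2q))<1/8$, and $H_1(1/q)=0$. Also $L=q$ with probability $1/4$. Therefore
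$$H_1(\gamma)<\tfrac14(1-q\gamma)\le H_2(\gamma),\qquad 1/(2q)\le\gamma<1/q .$$
The two functions agree at $\gamma=1$ and vanish for $\gamma\ge1/q$. By Lemma 1, the combined *ROC* curve is TNP-asymmetric. By Theorem 5, the same shift cannot produce such a curve in any light noise.

**5. Final comments.** For one marker raised by a random amount, symmetry and log-concavity of the noise fix the order of the two KLDs. For several markers the tails matter as well, and in the exponential power family the dividing case is the normal distribution. A TNP-asymmetric curve for an optimal combination of markers therefore rules out every model in which nonnegative shifts are added to independent light noises.

The order $M^3/n^2$ in (6) cannot be improved for weak signals. For standard normal noise and independent $N(0,s)$ shifts, the difference of the KLDs is $n\sinh(2M/n)-2M$, which is asymptotic to $4M^3/(3n^2)$ as $s\to0$.

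Two questions are not settled here. Outside case (C), we do not know whether the conditions on the signs of $\Theta$ in Theorem 5 can be dropped. Also, for $n\ge2$ that theorem orders the KLDs and excludes TNP-asymmetry, but it does not prove TPP-asymmetry.

**References**

[1] Bhattacharya, B. and Hughes, G. (2011), Symmetry of receiver operating characteristic curves and Kullback-Leibler divergences between the signal and noise populations, *Journal of Mathematical Psychology*, **55**, 365-367.

[2] Bhattacharya, B. and Hughes, G. (2015), On shape properties of the receiver operating characteristic curve, *Statistics & Probability Letters*, **103**, 73-79.

[3] Chen, W.-K. (2023), A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv:2311.08351.

[4] Ellis, R. S., Monroe, J. L. and Newman, C. M. (1976), The GHS and other correlation inequalities for a class of even ferromagnets, *Communications in Mathematical Physics*, **46**, 167-182.

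[5] Green, D. M. and Swets, J. A. (1966), *Signal Detection Theory and Psychophysics*, Wiley, New York.

[6] Hughes, G. and Bhattacharya, B. (2013), Symmetry properties of bi-normal and bi-gamma receiver operating characteristic curves are described by Kullback-Leibler divergences, *Entropy*, **15**, 1342-1356.

[7] Lebeda, C. J., Regehr, M., Kamath, G. and Steinke, T. (2024), Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition, arXiv:2405.20769.

[8] Lewis, T. and Thompson, J. W. (1981), Dispersive distributions, and the connection between dispersivity and strong unimodality, *Journal of Applied Probability*, **18**, 76-90.

[9] Mironov, I., Talwar, K. and Zhang, L. (2019), Rényi differential privacy of the sampled Gaussian mechanism, arXiv:1908.10530.

[10] Rosenblatt, M. (1952), Remarks on a multivariate transformation, *Annals of Mathematical Statistics*, **23**, 470-472.

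[11] Sason, I. and Verdú, S. (2016), $f$-divergence inequalities, *IEEE Transactions on Information Theory*, **62**, 5973-6006.

[12] Talagrand, M. (1996), Transportation cost for Gaussian and other product measures, *Geometric and Functional Analysis*, **6**, 587-600.
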